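# The minimax regret of bandits with an approximate causal abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causally abstracted multi-armed bandit (CAMAB) pairs a complex base model with an abstract model that costs $C$ per sample and has error $\epsilon$. We determine how the two should be combined when the causal structure of the abstract model is known. For horizon $n$, $D$ unknown conditional distributions and $k\ge D$ interventions, the minimax regret is

$$\min\Big\{n,\ \ \sqrt{kn},\ \ \sqrt{Dn}+D^{1/4}\epsilon n,\ \ \sqrt{Dn}+(CD\epsilon^2)^{1/5}n^{4/5}+\epsilon n,\ \ (CD)^{1/3}n^{2/3}+\epsilon n\Big\},$$

up to factors polylogarithmic in the problem size and the number of candidate abstract models. A learner that never samples the abstract model sees its error amplified by $D^{1/4}$, where existing methods give $\sqrt D$. The $n^{4/5}$ term marks a regime in which both models must be used. For a given budget of abstract samples, our algorithm needs to know neither $\epsilon$ nor any optimality gap.

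## 1 Introduction

Suppose a health authority must choose one containment measure for each of many regions. It has a detailed model of the epidemic, and a coarse model that ignores some interactions between regions. There are far too many plans to try each one in either model, so the authority must use the causal structure of the coarse model to generalize from one plan to another. Since that structure is only approximately right, generalization can magnify its error. How large is this effect, and how many runs of the coarse model are worth paying for?

Dyer et al. (2025) posed the question of how to divide effort between two such models, in the CAMAB framework of Zennaro et al. (2024). Their algorithm AT-UCB samples every abstract intervention, discards the poor ones, and runs UCB on the base interventions that remain. They identify three limitations: AT-UCB ignores causal structure, its tuning needs the abstract optimality gaps, and it needs the abstraction error. They give no lower bound.

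In this paper we find the minimax regret when the causal structure is available. We provide:

1. an algorithm for arbitrary abstract graphs and intervention sets that needs neither gaps nor the error;
2. a lower bound for every budget of abstract samples;
3. the resulting optimal division of effort.

When only the reward mechanism is unknown, the bounds match up to logarithms and the algorithm runs in polynomial time. For arbitrary graphs with bounded alphabets, one term carries an extra factor $(\log|\Theta|)^{1/5}$, where $\Theta$ is the set of candidate abstract models.

The answer can be read in terms of a target regret $\delta$ per round. Above $\delta\approx D^{1/4}\epsilon$, base samples suffice. For $\epsilon\ll\delta\ll D^{1/4}\epsilon$, about $D\epsilon^2/\delta^4$ abstract samples are necessary, even if the horizon is a large polynomial in $D$. That many also suffice. This is only a fraction $\epsilon^2/\delta^2$ of the samples needed to solve the abstract problem by itself.

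**Related Work** The closest quantitative results concern misspecified bandits. Lattimore, Szepesvári and Weisz (2020) obtain regret $\tilde O(\sqrt{Dn}+\sqrt D\,\epsilon n)$ for linear bandits in dimension $D$. Building on Du et al. (2020), they show that $\sqrt D$ is essentially optimal when only rewards are observed. Their upper bound applies to CAMABs in which only the reward mechanism is unknown. For multi-step models, Li and Yang (2023) obtain square-root amplification under a related policy-averaged error. We pass this barrier by observing the abstract state and using that an abstraction approximates its whole distribution. Appendix A discusses further work and the sources of our techniques.

## 2 Background

We use structural causal models (SCMs) related by $(\tau,\omega)$-abstractions (Rubenstein et al., 2017).

**Definition 1 (CAMAB).** A CAMAB consists of:

- a base SCM with state $X$, reward $Y\in[0,1]$ and a set $\mathcal A$ of $k$ interventions;
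- an abstract SCM whose state includes a reward $Y'\in[0,1]$;
- an abstraction $\boldsymbol\alpha=(\tau,\omega)$ that maps base states and interventions to abstract ones.

Playing $a$ in the base model gives a reward of mean $\mu_a$ and reveals $\tau(X)$, whose law is $P_a$. An *abstract sample* at $a$ is a draw of the abstract state under $\omega(a)$.

The base SCM is otherwise arbitrary. It may be large and confounded, and $P_a$ need not factorize over any graph.

**Definition 2 (Rows and candidates).** The abstract SCM has $d$ finite-valued variables, a known acyclic graph and independent exogenous noise. A *row* is the distribution of one variable given one configuration of its parents. Each row is either known or equal, by a known assignment, to one of $D$ unknown rows $\theta^*_1,\dots,\theta^*_D$. Each unknown row has at most $q_0$ outcomes. The vector $\theta^*$ belongs to a known set $\Theta$, which may be unrestricted.

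An unknown row may be used several times, as in time-homogeneous dynamics. Abstract interventions replace some mechanisms by known ones that respect a fixed topological order, so hard interventions and policies are both allowed. Let $Q^\theta_a$ be the law of the abstract state under $\omega(a)$ with rows $\theta$. Put $Q_a=Q_a^{\theta^*}$ and $\mu'_a=\mathbb E_{Q_a}Y'$, and define

$$L=\max\{1,\ln|\Theta|\}\in[1,\infty],\qquad q=\min\{q_0,L\}.$$

A *problem* is what the learner knows: $\mathcal A$, $\boldsymbol\alpha$, the abstract structure and $\Theta$. An *instance* also specifies $\theta^*$ and the base SCM. A problem is *mediated* if the $D$ unknown rows are exactly the rows of $Y'$, and $Y'$ is never intervened on. This is the classical causal bandit model of Lattimore, Lattimore and Reid (2016).

The Hellinger distance is given by $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$, and satisfies $h^2\le\mathrm{TV}\le\sqrt2\,h$. We write $h_a(\theta,\theta')=h(Q_a^\theta,Q_a^{\theta'})$.

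**Definition 3 (Abstraction error).** The interventional consistency (IC) error and the reward discrepancy are

$$e(\boldsymbol\alpha)=\max_a h(P_a,Q_a),\qquad s(\boldsymbol\alpha)=\max_a|\mu_a-\mathbb E_{P_a}Y'|.$$

An instance has *error at most $\epsilon$* if $e(\boldsymbol\alpha)+s(\boldsymbol\alpha)\le\epsilon$.

This implies $|\mu_a-\mu'_a|\le\sqrt2\,\epsilon$. Dyer et al. (2025) compare only reward distributions, in Wasserstein distance, which places no constraint on the other variables. To use those variables we compare joint distributions. So do the general IC error of Zennaro et al. (2024), whose Jensen–Shannon distance is equivalent to $h$ up to constants, and the KL error of Dyer et al. (2024).

**Definition 4 (Cumulative regret).** The learner plays base interventions $a^{(1)},\dots,a^{(n)}$ and may buy abstract samples at any time, at price $C>0$ each. With $\Delta_a=\max_b\mu_b-\mu_a$, its regret is

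$$\mathcal R_n=\mathbb E\Big[C\cdot\#\{\text{abstract samples}\}+\sum_{t=1}^n\Delta_{a^{(t)}}\Big].$$

Dyer et al. (2025) require the abstract samples to come first. Our lower bounds hold under either protocol, and our algorithm for mediated problems obeys theirs.

## 3 Methods and theory

Fix a budget of $n'$ abstract samples and set

$$N=100+n+n'+D+d+q_0,\qquad \ell=\lceil20\ln N\rceil,\qquad U=D\ell .$$

The notation $\tilde O$ hides universal constants and powers of $\ell$. In upper bounds specific to mediated problems, we also add $k$ to $N$.

We first describe how a candidate model can be wrong. The *signature* of $\theta$ records which of its rows are wrong and by how much:

$$\Sigma(\theta)=\big\{(c,i):\ 0\le i<\ell,\ \ 2^{-i-1}<h^2(\theta_c,\theta_c^*)\le2^{-i}\big\}.$$

All signatures lie in a common set of size $U$.

**Proposition 1.** *Let $\delta\in[1/N,1]$ and $\gamma=\delta^2/(4000\ell)$. If $h_a(\theta^*,\theta)>\delta/2$, there is a set $S\subseteq\Sigma(\theta)$, whose size $u\le D$ is a power of two, such that every vector of rows $\vartheta$ satisfies*

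$$h_a^2(\theta^*,\vartheta)\ \ge\ \gamma\,\frac{|S\cap\Sigma(\vartheta)|}{u}.\tag{1}$$

We call $S$ a *witness*. Informally, about $u/\delta^2$ base samples at $a$ refute every candidate that shares more than a fraction $\eta\approx\epsilon^2/\delta^2$ of $S$. Successive witnesses therefore overlap little. If $u<1/\eta$ they are disjoint, and if $u\ge2\eta U$ a counting argument shows that there are few of them. These two ranges cover all sizes when $\eta\lesssim U^{-1/2}$, which gives the fourth root. Abstract samples are needed only for the sizes in between.

The algorithm works with rounded candidates. The proof of Theorem 1 removes the following assumption.

**Assumption 1.** Every entry of every candidate row is a positive multiple of $N^{-8}$.

Let $\mathcal G=\prod_c\{\theta_c:\theta\in\Theta\}$, and let $\|\theta-\theta'\|_0$ count the rows in which two vectors differ. Let $\Gamma_a^\theta(x)$ be the product of the factors of $Q_a^\theta(x)$ that come from unknown rows. It is positive for every state $x$. Define

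$$\psi_a(\theta,\theta';x)=\frac{\sqrt{\Gamma_a^{\theta'}(x)}-\sqrt{\Gamma_a^{\theta}(x)}}{\sqrt{\Gamma_a^{\theta'}(x)}+\sqrt{\Gamma_a^{\theta}(x)}} .$$

Given an accuracy $\delta$ and an abstract budget $m'\ge0$, take $\gamma$ from Proposition 1 and set

$$T=8U\ell^2,\quad \Lambda=32q\ell,\quad B=\lceil32\Lambda/\gamma\rceil,\quad L'=L+\ell,\quad \eta=\max\Big\{\frac1{\sqrt{2U}},\ \frac{m'\gamma}{2TL'}\Big\}.$$

Let $\beta=m'/(2T)$ if $\eta>(2U)^{-1/2}$, and $\beta=0$ otherwise. The base budget is $M(\delta)=2T\ell B=\tilde O(qD/\delta^2)$.

> **Algorithm 1: Fit$(\mathcal A_0,\delta,m')$**
>
> Start with $V=\Theta$. For $t=1,\dots,T$:
>
> 1. Find $a_t\in\mathcal A_0$ and $\theta,\theta'\in V$ with $h_{a_t}(\theta,\theta')>\delta$. If there are none, stop.
> 2. Draw a power of two $\sigma_t\le D$, with $\mathbb P(\sigma_t\ge u)=1/u$ for each power of two $u\le D$.
> 3. Play $a_t$ in the base model $m=\sigma_tB$ times, observing $x_1,\dots,x_m$. Remove from $V$ every $\theta$ for which some $\theta'\in\mathcal G$ has
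> $$\sum_{j=1}^m\psi_{a_t}(\theta,\theta';x_j)>m\eta\gamma/32+\Lambda\|\theta-\theta'\|_0.$$
> 4. Draw $\mathrm{Poisson}(\beta)$ abstract samples at $a_t$. Remove every $\theta$ whose log-likelihood on this call's abstract samples is more than $2L'$ below the maximum over $\Theta$.
>
> Stop early if a draw would exceed $M(\delta)$ base or $m'$ abstract samples. Return any $\hat\theta\in V$ (any candidate if $V$ is empty) and the estimates $\hat\mu_a=\mathbb E_{Q_a^{\hat\theta}}Y'$.

Step 2 guesses the size of the witness. Step 3 charges only for the rows being changed, which keeps the base budget nearly linear in $D$ even when $\Theta$ is unrestricted. Our bandit algorithm calls Fit at increasing accuracy.

> **Algorithm 2: Abstraction-assisted elimination (AAE)**
>
> Set $\mathcal A_1=\mathcal A$, $J=\lceil\frac12\log_2N\rceil$ and $m'=n'/J$. For $j=1,\dots,J$, with $\delta_j=2^{-j}$:
>
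> 1. If $M(\delta_j)\le m'$, run Fit$(\mathcal A_j,\delta_j,0)$ with the abstract model in place of the base model. Otherwise run Fit$(\mathcal A_j,\delta_j,m')$.
> 2. Set $\mathcal A_{j+1}=\{a\in\mathcal A_j:\hat\mu_a\ge\max_{b\in\mathcal A_j}\hat\mu_b-3\delta_j\}$.
>
> Afterwards play any member of $\mathcal A_{J+1}$. Halt once $n$ base rounds have been used.

### 3.1 Regret analysis

We begin with the guarantee for Fit. All proofs are in Appendix B. Entries that involve $L=\infty$, or division by a zero budget, are omitted from minima.

**Proposition 2.** *There is a universal constant $c_0$ with the following property. Let Assumption 1 hold, let the IC error be at most $\epsilon$, and let $\delta\in[1/N,1]$ satisfy*

$$\delta\ \ge\ c_0\,\ell^{3/2}\min\big\{D^{1/4}\epsilon,\ (LD\epsilon^2/m')^{1/4}\big\}.\tag{2}$$

*Then, with probability at least $1-N^{-3}$, every $a\in\mathcal A_0$ has $h_a(\hat\theta,\theta^*)\le\delta$, and hence $|\hat\mu_a-\mu'_a|\le\sqrt2\,\delta$.*

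With $m'=0$, Fit thus learns from base data alone a surrogate model that is accurate under every intervention. For mediated problems a simpler routine is available.

**Proposition 3.** *For mediated problems, Fit can be replaced by a polynomial-time routine with $M(\delta)=\tilde O(D/\delta^2)$. Its estimates $\hat\mu_a$ satisfy Proposition 2 with $L=1$ and without Assumption 1. Its abstract samples can be drawn in advance.*

Define the per-round rate

$$\rho_{q,L}=\sqrt{\frac{qD}{n+n'}}+\epsilon+\min\Big\{D^{1/4}\epsilon,\ \Big(\frac{LD\epsilon^2}{n'}\Big)^{1/4},\ \sqrt{\frac{qD}{n'}}\Big\}.$$

**Theorem 1 (Upper bound).** *AAE uses at most $n'$ abstract samples. Simultaneously for all $\epsilon$, on every instance with error at most $\epsilon$,*

$$\mathbb E\sum_{t=1}^n\Delta_{a^{(t)}}=\tilde O(n\rho_{q,L}).$$

*For mediated problems, AAE with the routine of Proposition 3 achieves $\tilde O(n\rho_{1,1})$ and takes all its abstract samples before the first base round.*

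The general bound does not depend on $k$, and depends only logarithmically on the number of variables. For example, let the abstract model be an episodic Markov decision process with $S$ states, $A$ actions and total reward in $[0,1]$. With no abstract samples, the regret is $\tilde O(\sqrt{S^2An}+(SA)^{1/4}\epsilon n)$.

**Theorem 2 (Lower bound).** *Let $2\le D\le k$, $n\ge1$, $\epsilon\in[0,1]$, and let $n'\ge0$ be real. There is a mediated problem with binary rewards, at most $D$ unknown rows, at most $k$ interventions and $|\Theta|\le k+1$, for which the following holds. If a learner uses at most $n'$ abstract samples in expectation on instances with zero error, then on some instance with error at most $\epsilon$,*

$$\mathbb E\sum_{t=1}^n\Delta_{a^{(t)}}\ \ge\ c\,\frac{\min\{n,\ \sqrt{kn},\ n\rho_{1,1}\}}{\sqrt{1+\log_Dn}},$$

*where $c>0$ is universal. The learner may know $\epsilon$.*

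Optimizing over the budget gives our main result. Let $\Psi_{q,L}$ be the minimum of $n$, $\sqrt{kn}$ and the three quantities

$$\underbrace{\sqrt{qDn}+D^{1/4}\epsilon n}_{\text{base samples}},\qquad \underbrace{\sqrt{qDn}+(CLD\epsilon^2)^{1/5}n^{4/5}+\epsilon n}_{\text{both}},\qquad \underbrace{(CqD)^{1/3}n^{2/3}+\epsilon n}_{\text{abstract samples}}.$$

**Theorem 3 (Minimax regret).** *Let $2\le D\le k$, $C>0$ and $\epsilon\in[0,1]$. Consider problems with at most $D$ unknown rows and $k$ interventions, and the worst-case regret over instances with error at most $\epsilon$.*

1. *Every problem has a learner with $\mathcal R_n=\tilde O(\Psi_{q,L})$.*
2. *Every mediated problem has a polynomial-time learner with $\mathcal R_n=\tilde O(\Psi_{1,1})$.*
3. *On some mediated problem with binary rewards and $|\Theta|\le k+1$, every learner has $\mathcal R_n=\Omega\big(\Psi_{1,1}/\sqrt{1+\log_Dn}\big)$.*

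*The learners in 1 and 2 use a budget $n'\le n/C$.*

## 4 An epidemic example

The instances behind Theorem 2 have a simple interpretation. There are $u$ regions and $g$ possible measures, and a plan $a\in[g]^u$ selects one measure per region. Each run surveys a uniformly random region and records a binary outcome.

In the abstract model, the outcome depends only on the surveyed region and its measure. One hidden measure per region raises the success probability from $1/2$ to $1/2+\Delta$. In the base model, this benefit appears only if all regions adopt their hidden measures together.

Suppose distinct feasible plans agree in at most $r$ regions. The IC error is then at most $\Delta\sqrt{2r/u}$, which can be of order $\Delta D^{-1/4}$. Yet the base model gives no signal until the exact plan is tried. The abstract model reveals partial matches, and this makes it worth sampling.

For a concrete comparison take $k=n$, $D=n^{1/2}$, $\epsilon=n^{-1/4}$ and $C=1$. Up to logarithms, the worst-case guarantees on mediated problems are as follows.

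| Learner | Regret |
|---|---|
| UCB, AT-UCB, or the $\sqrt D$-amplification bound | $n$ |
| Best learner using only base observations | $n^{7/8}$ |
| Best learner using only abstract observations | $n^{5/6}$ |
| Best learner using both | $n^{4/5}$ |

## 5 Conclusion

Causal structure replaces the number of interventions by the number of unknown rows, at the price of amplifying the abstraction error by $D^{1/4}$. Abstract samples reduce this amplification at the rate $(D\epsilon^2/n')^{1/4}$. In the regime where both models matter, the right number to buy is of order $(n/C)^{4/5}(D\epsilon^2)^{1/5}$. For general graphs, efficient computation and the exact dependence on $\log|\Theta|$ remain open (Appendix C).

## A Further literature review

**Causal abstraction.** Dyer et al. (2024) learn surrogates whose error is small on average over a distribution of interventions. Proposition 2 controls the maximum. Acharya et al. (2018) learn causal models uniformly over interventions when the graph is correctly specified and all variables can be intervened on.

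**Bandits with a second source.** Multi-fidelity bandits (Kandasamy et al., 2016) and bandits with biased offline data (Cheung and Lyu, 2024) assume a known bias bound and treat arms separately. They do not generalize across arms, so amplification does not arise.

**Causal bandits.** Lu et al. (2020) obtain $\tilde O(\sqrt{Dn})$ for exact mediated problems. Bilodeau et al. (2022) and Liu et al. (2024) study the trade-off between the cases where this structure is exact and where it fails arbitrarily. The latter also give the reduction to linear bandits.

**Misspecification.** Foster et al. (2020) obtain $\sqrt D$ amplification for linear contextual bandits with unknown error. Maran and Szepesvári (2026) reduce amplification for kernel classes with additional structure. Rohatgi et al. (2025) study Hellinger misspecification in imitation learning.

**Techniques.** Our proofs use several existing ideas.

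- The statistic $\psi$ and the type of bound in Lemma 2 come from $\rho$-estimation (Baraud and Birgé, 2018).
- Lemma 1 is a discrete Hellinger-process inequality (compare Jacod and Shiryaev, 2003).
- The likelihood bound is standard (Zhang, 2006), and sampling where candidates disagree follows Russo and Van Roy (2013).
- Inequality (7) is Johnson's (1962) counting argument.
- Phased elimination under unknown error follows Lattimore, Szepesvári and Weisz (2020).
- Proposition 3 combines a Kiefer–Wolfowitz (1960) design with truncated importance sampling as in Lattimore, Lattimore and Reid (2016).
- The lower bound adapts the needle construction of Du et al. (2020), using the polynomial designs of Nisan and Wigderson (1994).

A related square-root threshold occurs in approximating set functions (Goemans et al., 2009; Badanidiyuru et al., 2012).

## B Further mathematical results and proofs

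### B.1 Witnesses

The first lemma expresses the distance between two models through their rows, with no loss in the number of variables.

**Lemma 1.** *Fix $a$ and $\theta$. Let $w_c=h^2(\theta_c,\theta^*_c)$, and let $N_c$ count the uses of row $c$ in one run under $\omega(a)$. Then $f=\mathbb E_{Q_a}\min\{1,\sum_cN_cw_c\}$ satisfies*

$$f/10\le h_a^2(\theta^*,\theta)\le22f.$$

*Proof.* Write $h=h_a(\theta^*,\theta)$ and reveal the variables in topological order under $Q_a$. Let $Z_i$ be the square root of the likelihood ratio of $Q_a^\theta$ to $Q_a$ on the first $i$ variables. Let $\xi_i=w_c$ if variable $i$ uses the unknown row $c$, and $\xi_i=0$ if its row is known. Put $W_i=\sum_{j\le i}\xi_j$, so that $f=\mathbb E\min\{1,W_d\}$.

The variable $\xi_i$ is determined by the past, $\mathbb E[Z_i\mid\text{past}]=Z_{i-1}(1-\xi_i)$, and $Z^2$ is a supermartingale. Hence every stopping time $\nu\le d$ satisfies

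$$\tfrac12\mathbb E(1-Z_\nu)^2\le1-\mathbb EZ_\nu=\mathbb E\sum_{i\le\nu}Z_{i-1}\xi_i\le1-\mathbb EZ_d=h^2.\tag{3}$$

Stopping when $Z$ first falls below $1/2$ shows that this happens with probability at most $8h^2$. Otherwise $W_d\le2\sum_iZ_{i-1}\xi_i$. Thus $f\le8h^2+2h^2$.

Now let $\nu$ be the first $i$ with $Z_i\ge2$ or $W_i\ge1$, or $d$ if there is none. Then $W_\nu\le2\min\{1,W_d\}$, so (3) gives $1-\mathbb EZ_\nu\le4f$ and $\mathbb E(1-Z_\nu)^2\le8f$. Since $z\le2(z-1)^2$ for $z\ge2$,

$$\mathbb EZ_\nu-\mathbb EZ_d\le\mathbb E[Z_\nu;\nu<d]\le2\,\mathbb E(Z_\nu-1)^2+2\,\mathbb P(W_d\ge1)\le18f.$$

Adding gives $h^2\le22f$. ∎

*Proof of Proposition 1.* In the notation of Lemma 1, define

$$\pi_c=\mathbb E_{Q_a}\frac{N_cw_c}{\max\{1,\sum_{c'}N_{c'}w_{c'}\}}.$$

Then $\sum_c\pi_c=f\ge\delta^2/88$. Also $\sum_{c\in I}\pi_c\le\mathbb E\min\{1,\sum_{c\in I}N_cw_c\}$ for every set of rows $I$.

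Rows absent from $\Sigma(\theta)$ have $w_c\le2^{-\ell}$, so they contribute at most $d2^{-\ell}\le\delta^2/176$. Sort the other rows so that $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$. Their sum is at most $\sum_uu\pi_{(u)}$, where $u$ ranges over at most $\ell$ powers of two. Some $u$ therefore has $\pi_{(u)}\ge\delta^2/(176\ell u)$. Let $S$ be the part of $\Sigma(\theta)$ on the first $u$ rows.

Given $\vartheta$, let $I$ be the set of rows in $S\cap\Sigma(\vartheta)$. On $I$ we have $h^2(\vartheta_c,\theta_c^*)\ge w_c/2$. Lemma 1 applied to $\vartheta$ gives

$$10\,h_a^2(\theta^*,\vartheta)\ge\tfrac12\sum_{c\in I}\pi_c\ge\frac{\delta^2|I|}{352\,\ell u},$$

which implies (1). ∎

### B.2 Fitting the abstract model

Suppose $h(P,Q)\le\epsilon$ and $|\phi|\le1$, and write $\|\phi\|_Q^2=\mathbb E_Q\phi^2$. Since $\|\sqrt P-\sqrt Q\|_2\le\sqrt2\,\epsilon$, the triangle and Cauchy–Schwarz inequalities give

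$$\|\phi\|_P\le\|\phi\|_Q+\sqrt2\,\epsilon,\qquad|\mathbb E_P\phi-\mathbb E_Q\phi|\le2\sqrt2\,\epsilon\|\phi\|_Q+2\epsilon^2.\tag{4}$$

We use this to control the test in Step 3.

**Lemma 2.** *Let $x_1,\dots,x_m$ be independent draws from $P_a$, where $h(P_a,Q_a)\le\epsilon$. For $\vartheta\in\mathcal G$ and $y>0$, with probability at least $1-e^{-y}$,*

$$\sum_j\psi_a(\theta^*,\vartheta;x_j)\le-\frac m8h_a^2(\theta^*,\vartheta)+19m\epsilon^2+32y.$$

*Proof.* Write $h=h_a(\theta^*,\vartheta)$ and $z=(\Gamma_a^\vartheta/\Gamma_a^{\theta^*})^{1/2}$, so that $\psi=(z-1)/(z+1)$. We have $\psi\le(z-1)/2$ and $|\psi|\le|z-1|$. Hence $\mathbb E_{Q_a}\psi\le-h^2/2$ and $\mathbb E_{Q_a}\psi^2\le2h^2$. By (4),

$$\mathbb E_{P_a}\psi\le-\frac{h^2}2+4\epsilon h+2\epsilon^2\le-\frac{h^2}4+18\epsilon^2,\qquad\mathbb E_{P_a}\psi^2\le4h^2+4\epsilon^2.$$

As $e^x\le1+x+x^2$ on $[-1,1]$, we get $\ln\mathbb E_{P_a}e^{\psi/32}\le(-h^2/8+19\epsilon^2)/32$. Markov's inequality completes the proof. ∎

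*Proof of Proposition 2.* For large $c_0$, condition (2) and $L'\le2L\ell$ imply $19\epsilon^2\le\eta\gamma/32$. We analyse Fit without its sample caps, and check in Step 4 that they are not reached.

By the triangle inequality, one of the two candidates selected in round $t$ is more than $\delta/2$ from $\theta^*$ under $a_t$. Call it $\theta^{t}$. Let $S_t\subseteq\Sigma(\theta^{t})$ be its witness and $u_t=|S_t|$ the *size* of the round. These are determined before $\sigma_t$ is drawn. Call the round *full* if $\sigma_t\ge u_t$.

**Step 1: base tests.** Apply Lemma 2 in each round to each $\vartheta\in\mathcal G\setminus\{\theta^*\}$, with $y=q\ell\|\vartheta-\theta^*\|_0$. Each factor of $\mathcal G$ has at most $N^{8q}$ members, so at most $(DN^{8q})^i$ vectors differ from $\theta^*$ in $i$ rows. Since $T\le8N^4$, the total failure probability is at most $T\sum_{i\ge1}N^{-11i}\le16N^{-7}$. Outside this event, in every round and for all $\vartheta\in\mathcal G$,

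$$\sum_j\psi_{a_t}(\theta^*,\vartheta;x_j)\le-\frac m8h_{a_t}^2(\theta^*,\vartheta)+\frac{m\eta\gamma}{32}+\Lambda\|\vartheta-\theta^*\|_0 .$$

In particular, no base test removes $\theta^*$.

Suppose $\theta$ survives a full round $t$, and let $I$ be the set of rows in $S_t\cap\Sigma(\theta)$. Let $\vartheta$ equal $\theta$ on $I$ and $\theta^*$ elsewhere. Let $\theta'$ equal $\theta^*$ on $I$ and $\theta$ elsewhere. Rows outside $I$ cancel in the likelihood ratios, so

$$\psi_{a_t}(\theta,\theta';\cdot)=-\psi_{a_t}(\theta^*,\vartheta;\cdot).$$

Since $\theta$ passed the test against $\theta'$ and $m\ge u_tB$,

$$h_{a_t}^2(\theta^*,\vartheta)\le\frac{\eta\gamma}2+\frac{16\Lambda|I|}m\le\frac{\eta\gamma}2+\frac{\gamma|I|}{2u_t}.$$

By (1), the left side is at least $\gamma|I|/u_t$. Hence $|I|\le\eta u_t$. Applying this to later selected candidates gives

$$|S_t\cap S_{t'}|\le\eta u_t\quad\text{whenever $t$ is full and }t'>t.\tag{5}$$

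**Step 2: abstract tests.** Let $R_t(\theta)$ be the likelihood ratio of $\theta$ to $\theta^*$ on the abstract samples up to round $t$. The Poisson generating function shows that

$$\sqrt{R_t(\theta)}\,\exp\Big(\beta\sum_{j\le t}h_{a_j}^2(\theta^*,\theta)\Big)$$

is a martingale of mean one. By Ville's inequality and a union bound, with probability at least $1-e^{-\ell}$ it stays below $e^{L'}$ for all $t$ and all $\theta\in\Theta$. Then no abstract test removes $\theta^*$. Every survivor has $\sqrt{R_t(\theta)}\ge e^{-L'}$, and therefore $\beta\sum_{j\le t}h_{a_j}^2(\theta^*,\theta)\le2L'$.

If $\beta>0$, then $\beta=\eta L'/\gamma$. Using (1), we obtain for every round $t'$

$$\sum_{t<t'}\frac{|S_t\cap S_{t'}|}{u_t}\le\frac2\eta.\tag{6}$$

**Step 3: counting rounds.** Fix a size $u$. For any $K$ witnesses of that size, Cauchy–Schwarz applied to the number of witnesses containing each of the $U$ possible elements gives

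$$\frac{K^2u^2}U\le Ku+2\sum_{t<t'}|S_t\cap S_{t'}|.\tag{7}$$

There are three cases.

- If $u<1/\eta$, the witnesses of full rounds are disjoint by (5). There are at most $U/u$ full rounds.
- If $u\ge2\eta U$, apply (5) and (7) to the $K$ full rounds. This gives $Ku/U\le1+K\eta\le1+Ku/(2U)$, so $K\le2U/u$.
- If $1/\eta\le u<2\eta U$, then $\eta>(2U)^{-1/2}$ and so $\beta>0$. Apply (6) and (7) to all $K$ rounds of size $u$. This gives $K^2u^2/U\le Ku+4Ku/\eta\le5Ku^2$, so $K\le5U$.

Successive rounds of size $u$ are full independently with probability $1/u$, where we extend the sequence by fresh coins when it ends. By Chernoff's bound, the first $8U\ell$ coins contain more than $2U/u$ successes, except with probability $e^{-\ell}$. In every case there are thus fewer than $8U\ell$ rounds of size $u$.

There are at most $\ell$ sizes, so Fit runs out of disagreements before completing $T$ rounds. At that point $\theta^*\in V$, and the claimed accuracy follows.

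**Step 4: budgets.** We have $\sigma_t\le D$ and $\mathbb E\sigma_t\le\ell$. Chernoff's bound gives $\sum_{t\le T}\sigma_t\le2T\ell$, except with probability $e^{-T\ell/(3D)}\le e^{-\ell}$. If $\beta>0$, then $m'\ge6\ell$, and the number of abstract samples is dominated by a Poisson variable of mean $m'/2$. It exceeds $m'$ with probability at most $e^{-m'/6}\le e^{-\ell}$.

The failure probabilities sum to at most $16N^{-7}+(\ell+3)e^{-\ell}\le N^{-3}$. ∎

*Proof of Proposition 3.* Let $Z\in[D]$ be the reward row determined by an observed state. Its law $p_a$ under $Q_a$ is known. Set

$$\zeta=\max\big\{\sqrt D,\ \lfloor m'\rfloor\delta^2/(70\ell)\big\},\qquad W=2D/\zeta.$$

Let $\mathcal B=\mathcal A$ if $\zeta>\sqrt D$, and $\mathcal B=\mathcal A_0$ otherwise. For a distribution $\lambda$ on $\mathcal B$, write $p_\lambda=\sum_b\lambda_bp_b$, and read $0/0$ as $0$. Choose $\lambda$ with

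$$\sum_zp_a(z)/p_\lambda(z)\le2D\quad\text{for all }a\in\mathcal B.$$

The maximizer of $\sum_z\ln p_\lambda(z)$, summed over reachable rows, satisfies this with $D$ in place of $2D$ by first-order optimality. Convex optimization therefore finds a suitable $\lambda$ in polynomial time, given the vectors $p_a$.

Call $z$ *heavy* for $a$ if $p_a(z)>\zeta p_\lambda(z)$, and *light* otherwise. Each $a\in\mathcal A_0$ has at most $W$ heavy rows. We use two experiments, each of which serves all $a$ at once.

- *Light experiment.* Apply $b\sim\lambda$ and record
$$Y'\,\mathbf 1\{Z\text{ light}\}\,p_a(Z)/p_\lambda(Z)\in[0,\zeta].$$
- *Heavy experiment.* Draw $z$ uniformly from $[D]$, apply $b(z)\in\arg\max_{b\in\mathcal A_0}p_b(z)$, and record
$$D\,Y'\,\mathbf 1\{Z=z,\ z\text{ heavy}\}\,p_a(z)/p_{b(z)}(z)\in[0,D].$$

Under the abstract model, the two expectations sum to $\mu'_a$. Run the heavy experiment $m=\lceil70D\ell/\delta^2\rceil$ times in the base model. If $\zeta>\sqrt D$, run the light experiment $\lfloor m'\rfloor$ times in the abstract model. These draws do not depend on $\mathcal A_0$, so they can be made in advance. Otherwise run it $m$ times in the base model. Let $\hat\mu_a$ be the sum of the two averages, and set $M(\delta)=2m$.

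By (4) and Cauchy–Schwarz, the bias of the heavy average is at most

$$\sum_{z\text{ heavy}}\big(3\epsilon\sqrt{p_a(z)}+2\epsilon^2\big)\le3\epsilon\sqrt W+2\epsilon^2W.$$

The light average is unbiased when it uses abstract samples. Otherwise write its statistic as $\zeta\phi$, where $\sum_b\lambda_b\mathbb E_{Q_b}\phi^2\le1/\zeta$. By (4), its bias is at most $3\epsilon\sqrt\zeta+2\epsilon^2\zeta$, and here $\zeta=\sqrt D\le W$.

Since $W\le\min\{2\sqrt D,\ 280D\ell/(m'\delta^2)\}$, condition (2) with $L=1$ gives $\epsilon^2W\le\delta^2/256$. The total bias is then at most $\delta/2$.

By Bernstein's inequality, the average of $j$ i.i.d. variables in $[0,R]$ with mean at most $2$ deviates by more than $\delta/4$ with probability at most $2\exp(-j\delta^2/(70R))$. Thus $|\hat\mu_a-\mu'_a|\le\delta$ for all $a\in\mathcal A_0$, except with probability $4ke^{-\ell}\le N^{-3}$. ∎

### B.3 The upper bound

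*Proof of Theorem 1.* Each phase uses at most $m'$ abstract samples, so the budget is respected. Suppose first that Assumption 1 holds. For the analysis, let all phases run to completion, even past the horizon.

Call phase $j$ *reliable* if $M(\delta_j)\le m'$ or $\delta_j$ satisfies (2). The reliable phases form an initial segment. Proposition 2 applies to each of them, with zero IC error in the first case. Except with probability $JN^{-3}\le N^{-1/2}$, they all estimate $\mu'$ to within $\sqrt2\,\delta_j$.

On this event, a maximizer of $\mu'$ survives each reliable phase $j$, and every survivor has abstract gap at most $6\delta_j$. A base gap exceeds the corresponding abstract gap by at most $3\epsilon$. It remains to sum the abstract gaps.

A reliable phase $j$ that uses the base model contributes at most $12\delta_j\min\{n,M(\delta_j)\}$. This is at most $12\delta_j\sqrt{nM(\delta_j)}=\tilde O(\sqrt{qDn})$. It is also $\tilde O(n\sqrt{qD/n'})$, because $M(\delta_j)>m'$. These phases together contribute $\tilde O(n\sqrt{qD/(n+n')})$.

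Suppose there is a first unreliable phase $j_0$. The active sets are nested, so all plays from then on have abstract gap at most $12\delta_{j_0}$, whatever Fit returns. By the definition of reliability,

$$\delta_{j_0}=\tilde O\Big(\min\big\{D^{1/4}\epsilon,\ (LD\epsilon^2/n')^{1/4},\ \sqrt{qD/n'}\big\}\Big).$$

If every phase is reliable, the final action has abstract gap at most $6N^{-1/2}$. Since $N^{-1/2}\le\sqrt{qD/(n+n')}$, the bound follows.

To remove Assumption 1, put $H=N^8$ and round each candidate row $p$. Give outcome $y$ mass $(\lfloor(H-q_0)p(y)\rfloor+1)/H$, and add the remaining mass to one outcome. This changes a row by at most $q_0/H$ in total variation, and hence each $Q_a^\theta$ by at most $N^{-6}$.

Run AAE with the rounded candidates. The true and rounded abstract models can be coupled to give identical samples throughout, except with probability $N^{-5}$. The rounded instance has error at most $\epsilon+N^{-3}$, and $L$ and $q$ do not increase. As a function of $\epsilon$, the rate $\rho_{q,L}$ is concave with slope at most $1+D^{1/4}$. Both changes are therefore absorbed by $N^{-1/2}$.

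For mediated problems, repeat the argument with Proposition 3 and $q=L=1$. Phases run entirely in the abstract model come first, and all other abstract samples can be drawn in advance. ∎

### B.4 The lower bound and the minimax regret

We formalize Section 4. Let $\mathcal V\subseteq[g]^u$ be a set of at least two plans, such that every coordinate of a uniformly random plan is uniform on $[g]$. Both models have variables $A_1,\dots,A_u$, a uniform index $I\in[u]$ and a binary reward. The interventions are $\mathrm{do}(A=a)$ for $a\in\mathcal V$, and $\tau,\omega$ are identities. The abstract reward uses row $(I,A_I)$. Fix $\Delta\le1/4$.

In the *null instance*, all rewards in both models have mean $1/2$. In *instance $v\in\mathcal V$*, the abstract rows $(i,v_i)$ have mean $1/2+\Delta$, and the base reward has mean $1/2+\Delta$ when $A=v$. All other means remain $1/2$. The set $\Theta$ consists of these $|\mathcal V|+1$ abstract models.

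The KL divergence from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}(1/2+\Delta)$ is at most $4\Delta^2$, and their squared Hellinger distance is at most $2\Delta^2$. The reward discrepancy is zero. If distinct plans agree in at most $r$ coordinates, every instance therefore has error at most $\Delta\sqrt{2r/u}$.

**Lemma 3.** *Suppose a learner uses at most $n'$ abstract samples in expectation on the null instance, and*

$$4\Delta^2\big(n/|\mathcal V|+n'/g\big)\le1/8.\tag{8}$$

*Then $\mathbb E\sum_t\Delta_{a^{(t)}}\ge n\Delta/4$ on some instance $v$.*

*Proof.* Apply the chain rule to the KL divergence from the null history to the history under $v$ (Lattimore and Szepesvári, 2020, Chapter 15). Averaged over $v$, each base round contributes at most $4\Delta^2/|\mathcal V|$ and each abstract sample at most $4\Delta^2/g$. The average divergence is thus at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

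Hence the expected fraction of rounds spent on $v$ in instance $v$ is, on average, at most $1/|\mathcal V|+1/4\le3/4$. Every other round costs $\Delta$. ∎

*Proof of Theorem 2.* Put

$$\kappa=\min\{1,\sqrt{k/n}\},\qquad r=1+\lceil2\log_Dn\rceil,\qquad \bar\rho=\min\{\kappa,\ D^{1/4}\epsilon,\ (D\epsilon^2/n')^{1/4}\}.$$

Then

$$\min\{\kappa,\rho_{1,1}\}\le\min\big\{1,\sqrt{D/(n+n')}\big\}+\min\{\kappa,\epsilon\}+\bar\rho.$$

We give a problem for each term on the right, and use the one for the largest term.

**First term.** Take $u=1$, $g=D$, $\mathcal V=[D]$ and $\Delta=\frac16\min\{1,\sqrt{D/(n+n')}\}$. The error is zero and (8) holds.

**Second term.** Take $u=1$, $g=k$, $\mathcal V=[k]$ and $\Delta=\frac16\min\{\kappa,\epsilon\}$. In every instance, let the abstract reward instead use a single row of mean $1/2$. The error is at most $\sqrt2\,\Delta\le\epsilon$. Abstract samples now carry no information, so Lemma 3 applies without the term $n'/g$.

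**Third term.** Take $\Delta=\bar\rho/(12\sqrt r)$. If $\Delta\le\epsilon$, the previous construction suffices. Otherwise set $u=\lceil2r\Delta^2/\epsilon^2\rceil$, so that

$$r<u\le3r\Delta^2/\epsilon^2\le\sqrt D/48.$$

Let $g$ be the largest power of two not exceeding $D/u$. Then $ug\le D$ and $g>D/(2u)\ge\sqrt D\ge u$.

Evaluate the polynomials of degree at most $r$ over $\mathbb F_g$ at $u$ distinct points. This gives $g^{r+1}$ plans, any two of which agree in at most $r$ coordinates. They split into $g^r$ classes under addition of constants, and each coordinate is uniform within each class. Let $\mathcal V$ be the union of $\min\{\lfloor k/g\rfloor,g^r\}$ classes. Then

$$k\ge|\mathcal V|\ge\min\{k/2,n\}\ge n\kappa^2/2.$$

The error is at most $\Delta\sqrt{2r/u}\le\epsilon$. Moreover,

$$\frac{4\Delta^2n}{|\mathcal V|}\le\frac{8\Delta^2}{\kappa^2}\le\frac1{18},\qquad\frac{4\Delta^2n'}g\le\frac{24r\Delta^4n'}{D\epsilon^2}\le\frac{24}{12^4}.$$

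So (8) holds, and Lemma 3 gives regret at least $n\bar\rho/(48\sqrt r)$. ∎

*Proof of Theorem 3.* Regret $n$ is trivial, and UCB achieves $\tilde O(\sqrt{kn})$. The other three entries follow from Theorem 1 with

$$n'=0,\qquad n'=\big\lfloor(n/C)^{4/5}(LD\epsilon^2)^{1/5}\big\rfloor,\qquad n'=\big\lfloor(n/C)^{2/3}(qD)^{1/3}\big\rfloor,$$

taking $q=L=1$ for mediated problems. A nonzero floor loses only a constant factor. If the first floor is zero, its entry is at least the base-sample entry. If the second is zero, its entry exceeds $n$. The smallest entry is at most $n$ and at least the corresponding $Cn'$, so $n'\le n/C$.

For the lower bound, we claim that every $n'\ge0$ satisfies

$$Cn'+\min\{n,\sqrt{kn},n\rho_{1,1}\}\ge\Psi_{1,1}/2.$$

Only the case where $n\rho_{1,1}$ attains the minimum needs an argument. By the weighted AM–GM inequality,

$$Cn'+n\sqrt{D/n'}\ge(CD)^{1/3}n^{2/3},\qquad Cn'+n(D\epsilon^2/n')^{1/4}\ge(CD\epsilon^2)^{1/5}n^{4/5}.$$

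If $n'\ge n$, then $\rho_{1,1}\ge\sqrt{D/(2n')}+\epsilon$, and the first inequality gives the claim. If $n'<n$, the first term of $n\rho_{1,1}$ is at least $\sqrt{Dn/2}$. The three choices in the minimum defining $\rho_{1,1}$ then give the three labelled entries of $\Psi_{1,1}$.

Now set $n'=\Psi_{1,1}/(4C)$ and take the problem from Theorem 2. A learner that exceeds this budget in expectation on a zero-error instance pays at least $\Psi_{1,1}/4$. For any other learner, Theorem 2 applies with $\min\{n,\sqrt{kn},n\rho_{1,1}\}\ge\Psi_{1,1}/4$. ∎

In the table of Section 4, the rate $n^{7/8}$ follows from Theorems 1 and 2 with $n'=0$, and $n^{4/5}$ follows from Theorem 3. For a learner that ignores base observations, the term $n/|\mathcal V|$ drops out of Lemma 3. The first construction with $n'=n^{5/6}$ and $\Delta=\frac16\sqrt{D/n'}$ then gives regret $\Omega(n^{5/6})$. Running the routine of Proposition 3 in the abstract model and committing to the best estimate attains this rate.

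## C Limitations of AAE

For general graphs, Fit searches over candidates and sets of rows, and is not computationally efficient. It also interleaves the two models. Its mixed term carries a factor $L^{1/5}$ that the lower bound lacks, and this factor is polynomial in $D$ when all rows vary freely. We do not know whether it can be removed beyond mediated problems. The other terms are tight for bounded alphabets and any $\Theta$; we have not optimized the dependence on the alphabet size.

Theorem 1 needs no knowledge of $\epsilon$. Choosing the best budget in Theorem 3, or deciding to fall back on UCB, does use an upper bound on it. Finally, the lower bounds are worst-case over problems. A particular graph and intervention set may allow less amplification than $D^{1/4}$.
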